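# CIRCULAR TRIADS CONTROL THE ERROR OF LEAVE-PAIR-OUT CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study the accuracy of leave-pair-out cross-validation (LPOCV) for independent, identically distributed data and any learning algorithm that ignores the order of its training examples. Since different pairs are judged by different models, the comparisons can form cycles, known as circular triads. We extend the comparisons to new, unlabeled inputs, and let $\tau$ be the sum of the probabilities that a triple containing one, respectively two, training examples is circular. For binary outputs and every $m\ge3$, LPOCV estimates the ranking error of the model trained on all $m$ examples with mean squared error at most $72(\tau+1/(m-1))$. Similar bounds hold for the AUC and the ROC curve, given fixed class probabilities, and for real outputs with an extra factor $O(\log^2m)$.

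This implies the usual bound by hypothesis stability and can be much smaller. There is also a converse: the cross-validated percentile ranks of training and new points are consistent if and only if $\tau\to0$. If no triads occur at any sample size up to $m$, these ranks obey the exact binomial law of an independent test set.

For RankRLS, an unbiased estimate of $\tau$ can be computed within the order of the training time. For linear RankRLS with binary outputs and standard Gaussian inputs of dimension at least $2m$, the mean squared error is $O(1/m)$ for every regularization parameter. On a one-dimensional problem, both the error and our bound have order $m^{-1/2}$.

## 1. INTRODUCTION

When labeled data are scarce, the same examples must serve for training a ranking function and for assessing it. Leave-pair-out cross-validation (LPOCV) does this by ordering each pair with a model that has seen neither member. The estimate is unbiased for the expected error at sample size $m-2$ [Cortes et al., 2007]. An exact and fast algorithm for RankRLS was given by [Pahikkala et al., 2008], who recommended LPOCV for estimating the area under the ROC curve (AUC) from small samples. Experiments support this advice [Airola et al., 2011].

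Unbiasedness does not tell us whether the estimate is close to the performance of the model that is finally used. Some condition on the learner is necessary, since the ability of arbitrary learners to obtain good LPOCV results on random labels is limited only by bounds from coding theory [Pahikkala et al., 2021].

The standard condition is stability, which asks that predictions or losses change little when one example is removed or replaced [Rogers and Wagner, 1978, Devroye and Wagner, 1979, Bousquet and Elisseeff, 2002, Kumar et al., 2013]. Stability of ranking algorithms was studied by [Agarwal and Niyogi, 2009]. Recent work decomposes the error of cross-validation into covariance terms, which must then be bounded for the learner at hand [Nachum et al., 2025, O'Connell and Speiser, 2026]. The ranking error is a discontinuous loss, and bounds by hypothesis stability are crude for it. If removing one example reorders a fraction $m^{-1/2}$ of all pairs, they give a mean squared error of order $m^{-1/2}$, whereas a test set gives $1/m$.

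LPOCV has a structure that leave-one-out lacks: its outcome is a tournament, which need not be transitive. [Montoya Perez et al., 2019] obtained ROC curves from this tournament and measured its inconsistency by the circular triads of [Kendall and Babington Smith, 1940]. They observed that instability gives rise to such triads.

We prove that the expected density of circular triads bounds the mean squared error of LPOCV, for every symmetric learner and every distribution of independent, identically distributed data. The triads must be counted in a tournament that also contains new, unlabeled inputs. The triads of the ordinary tournament suffice when outputs are independent of inputs, but not in general. To our knowledge, no bound of either kind was known.

The proofs use three earlier ideas. Expanding a squared cross-validation error by exchangeability goes back to [Rogers and Wagner, 1978]. Expressing a squared distance between distribution functions through orderings of a few observations goes back to [Lehmann, 1951]. The leave-pair-out tournament on a training set and one test point is used in the analysis of the jackknife+ [Barber et al., 2021]. Unlabeled data have also been used before to transfer hold-out bounds to a final model [Kääriäinen, 2005].

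## 2. PRELIMINARIES

Let $z_a=(x_a,y_a)$, $a=1,2,\dots$, be independent points with a common distribution $P$ on $\mathcal X\times\mathbb R$. A learner maps each finite sample $T$ to a scoring function $f_T:\mathcal X\to\mathbb R$. We assume throughout that $f_T(x)$ is measurable in $(T,x)$ and does not depend on the order of $T$.

To break ties, we attach to each input an independent uniform tag that the learner does not see. We write $z\succ_Tz'$ if $z$ has the larger score under $f_T$, or the same score and the larger tag.

Let $S=(z_1,\dots,z_n)$. We call the indices $a\le n$ training indices and the others new. The *extended tournament* of $S$ is defined, for all $a\ne b$, by

$$t_{ab}=\mathbf 1\big[z_a\succ_{S\setminus\{a,b\}}z_b\big],$$

where removing a new index has no effect. We say that $a$ beats $b$ if $t_{ab}=1$. Thus two training points are compared by a leave-pair-out model, a training point and a new point by a leave-one-out model, and two new points by $f_S$. The outputs of new points are not used.

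A triple is *circular* if each of its members beats exactly one other. Let $\tau_p(n)$ be the probability that a fixed triple with $p$ training indices and $3-p$ new indices is circular. Then $\tau_0(n)=0$, and $\tau_3(n)$ is the expected density of circular triads in the ordinary leave-pair-out tournament. The actual sample size is $m\ge3$, and we put

$$\tau=\tau_1(m)+\tau_2(m),\qquad \kappa=\tau+\frac1{m-1}.$$

The ranking error of $f_S$ and its LPOCV estimate are

$$R=2\Pr(z\succ_Sz',\ y<y'\mid S),\qquad \widehat R=\frac2{m(m-1)}\sum_{i\ne k\le m}t_{ik}\mathbf 1[y_i<y_k],$$

where $z,z'$ are new points. Counting a tie as half an error amounts to averaging $\widehat R$ over the tags, which cannot increase its mean squared error.

The *percentile* of a new point $z$ and its cross-validated estimate are

$$u(z)=\Pr(z'\succ_Sz\mid S,z),\qquad \widehat u(z)=\frac1n\sum_{i\le n}\mathbf 1[z_i\succ_{S\setminus i}z].$$

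Because of the tags, $u(z)$ is uniform on $[0,1]$ given $S$. Let $\Delta_n=\mathbb E(\widehat u(z)-u(z))^2$.

For a training index $k\le m$, we define $u_k$ and $\widehat u_k$ by treating $z_k$ as a new point for the sample $S\setminus k$. Then $\widehat u_k$ is the fraction of its leave-pair-out comparisons that $k$ loses, and $\mathbb E(\widehat u_k-u_k)^2=\Delta_{m-1}$.

Finally, suppose that $y\in\{0,1\}$ and $\pi=\Pr(y=1)\in(0,1)$. Let $Q=2\pi(1-\pi)$, and let $\widehat Q$ be the fraction of training pairs with different outputs. The AUC of $f_S$ and its estimate satisfy

$$R=Q(1-\mathrm{AUC}),\qquad \widehat R=\widehat Q(1-\widehat{\mathrm{AUC}}),$$

where we set $\widehat{\mathrm{AUC}}=1/2$ if $\widehat Q=0$. For $v\in\{0,1\}$ and $s\in[0,1]$, let

$$F_v(s)=\Pr(y=v,\ u(z)\le s\mid S),\qquad \widehat F_v(s)=\frac1m\sum_{k\le m}\mathbf 1[y_k=v,\ \widehat u_k\le s].$$

After division by the class proportions, $(F_0,F_1)$ traces the ROC curve of $f_S$, and $(\widehat F_0,\widehat F_1)$ gives the points of the tournament ROC curve of [Montoya Perez et al., 2019].

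## 3. LEAVE-PAIR-OUT CROSS-VALIDATION

We begin with the main result. The proofs of all theorems are in the appendix.

**Theorem 1.** *For every learner and distribution as in Section 2, and every $m\ge3$, the following hold.*

*(a) If the output takes at most $q\ge2$ values, then*

$$\mathbb E(\widehat R-R)^2\le72\lceil\log_2q\rceil^2\kappa.$$

*For arbitrary real outputs, $\mathbb E(\widehat R-R)^2\le100\lceil\log_2m\rceil^2\kappa$.*

*(b) For binary outputs and $v\in\{0,1\}$,*

$$\mathbb E(\widehat{\mathrm{AUC}}-\mathrm{AUC})^2\le\frac{23\kappa}{\pi^2(1-\pi)^2},\qquad \mathbb E\Big(\int_0^1|\widehat F_v(s)-F_v(s)|\,ds\Big)^2\le21\kappa.$$

The targets here belong to the particular model $f_S$ trained on the whole sample. For the percentiles, the connection with triads is an identity, and it yields a converse.

**Theorem 2.** *For every $n\ge2$,*

$$\Delta_n=\frac1{6n}+\tau_1(n)-\frac{n-1}{3n}\,\tau_3(n+1).\tag{1}$$

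*Moreover,*

$$\tau_1(m)+\tau_1(m-1)\le\tau\le2\tau_1(m)+\tau_1(m-1)+\frac1{2m}.\tag{2}$$

*With $\Delta=\Delta_m+\Delta_{m-1}$, we have $\Delta\le\kappa$ and $\tau\le2\sqrt\Delta+1/(2m)$. Hence, along any sequence of learners and distributions with $m\to\infty$, the estimated percentiles of both training and new points are consistent in mean square if and only if $\tau\to0$.*

The term $1/(6n)$ in (1) is the error obtained by estimating the percentile from an independent test set of size $n$. When there are no triads, the whole distribution agrees with that of a test set.

**Theorem 3.** *Suppose that the extended tournament almost surely has no circular triad, for every sample size $n\le m$. Then, conditionally on $u(z)$, the count $m\widehat u(z)$ is binomial with parameters $m$ and $u(z)$. If the outputs are also binary, then for all $t>0$,*

$$\Pr(|\widehat R-R|>t)\le8\exp\big(-(m-1)t^2/1024\big).$$

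The binomial law is in the spirit of the classical laws for statistically equivalent blocks [Fraser, 1951], but no sequential construction of the ranking is assumed.

Next, we compare these results with stability. Let $\beta_n$ be the probability that $\succ_S$ and $\succ_{S\setminus1}$ order two new points differently. This is hypothesis stability for pairs. By definition, $\tau_1(n)$ is the probability that the two points are ordered differently *and that $z_1$ lies between them* in $\succ_{S\setminus1}$. Thus $\tau_1(n)\le\beta_n$, and by (2), Theorem 1 contains the stability bound $O(\beta_m+\beta_{m-1}+1/m)$ for binary outputs.

The additional requirement can square the probability. A small perturbation reorders a pair only if two scores nearly coincide, but it creates a triad only if three do. Section 4 uses this effect. The following example shows that the gap can be even larger.

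**Example 1.** Let $x$ be uniform on $[0,2)$ and let the outputs be binary. The learner always ranks $[1,2)$ above $[0,1)$. Within each half it ranks by $x$ or by $-x$, according to the parity of the number of positive examples in the other half. Then $\beta_n=\pi/4$ for every $n\ge1$. However, every comparison $t_{ab}$ agrees with $\succ_S$, so Theorem 3 applies.

One might hope that the ordinary tournament would be enough for Theorem 1. It is not.

**Example 2.** Let $x$ be uniform on $[0,1)$, let $y=\mathbf 1[1/4\le x<3/4]$, and let $f_T(x)=\{x+\sum_{l\in T}x_l\}$, where braces denote the fractional part. Put $h=\sum_{l\le m}x_l$. A training point $i$ beats a training point $k$ exactly when $\{h-x_k\}>\{h-x_i\}$. The tournament therefore orders the sample by $\{x-h\}$, and $\tau_3(m)=0$.

The function $\{x+a\}$ has AUC equal to $2\operatorname{dist}(a+1/4,\mathbb Z)$, and its empirical AUC converges to this uniformly in $a$. Taking $a=h$ and $a=-h$ shows that the true AUC is uniform on $[0,1]$, while $\widehat{\mathrm{AUC}}-(1-\mathrm{AUC})\to0$ in probability.

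The ordinary triads do control the error caused by randomness in the outputs. Let $p_{ik}=\Pr(y_i<y_k\mid x_i,x_k)$, and let

$$R^\circ=\frac2{m(m-1)}\sum_{i\ne k\le m}t_{ik}p_{ik}$$

be the expected error of the tournament on outputs redrawn at the training inputs.

**Theorem 4.** *For arbitrary real outputs,*

$$\mathbb E(\widehat R-R^\circ)^2\le16\tau_3(m)+\frac8{m-1}.$$

*If the output is independent of the input, then $R^\circ=R=\Pr(y<y')$.*

Thus a learner can often appear successful on pure noise only if it produces many ordinary triads on average.

## 4. RANKRLS

Given a kernel and a parameter $\lambda>0$, RankRLS minimizes

$$\frac12\sum_{i,j\in T}\big((y_i-y_j)-(f(x_i)-f(x_j))\big)^2+\lambda\|f\|^2$$

over the reproducing kernel Hilbert space. As in [Pahikkala et al., 2008], the full model and the hold-out models use the same $\lambda$.

**Theorem 5.** *The following hold for RankRLS with any $\lambda>0$.*

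*(a) Given $\ell$ unlabeled inputs, $2\le\ell\le m$, and the kernel values, an unbiased estimate of $\tau$ can be computed in $O(m^3)$ arithmetic operations.*

*(b) Let the kernel be linear and let $x$ be standard Gaussian in $\mathbb R^d$ with $d\ge2m$. For every conditional distribution of the output, $\kappa\le C/m$, where $C$ is an absolute constant. In particular, $\mathbb E(\widehat R-R)^2=O(1/m)$ for binary outputs.*

*(c) Let the kernel be linear and let $x$ and $y$ be independent and uniform on $\{-1,1\}$. Then both $\kappa$ and $\mathbb E(\widehat R-R)^2$ have exact order $m^{-1/2}$.*

In (b), rotating the weight vector by a small angle $\theta$ reorders a fraction of pairs proportional to $\theta$, but creates triads with probability only $O(\theta^2)$. The same calculation with hypothesis stability would therefore give $O(m^{-1/2})$.

Part (c) shows that the binary case of Theorem 1(a) is sharp up to its constant, already for RankRLS. It is a ranking version of the majority rule, which [Nachum et al., 2025] propose as a benchmark for cross-validation bounds.

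## 5. DISCUSSION AND CONCLUSION

For symmetric learners and independent, identically distributed data, we have bounded the error of LPOCV by the probability that its comparisons contradict one another, once unlabeled inputs are included. For the percentile ranks, the vanishing of this probability is also necessary.

The proof of Theorem 2 does not require the score of a point to be independent of its output. For a nonconformity score, $\widehat u(z)$ is the leave-one-out cross-conformal $p$-value of [Vovk, 2015], up to $O(1/n)$. Thus (1) also describes its distance from the ideal $p$-value $u(z)$.

Three limitations should be noted. First, the bounds involve the expected density of triads. A count from one sample estimates this without bias, but does not by itself give a confidence interval. Second, the converse concerns percentiles, and we do not claim that $\tau\to0$ is necessary for the single number $\widehat R$ to be accurate. Third, we do not know whether the logarithmic factors in Theorem 1(a) are needed.

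## 6. REFERENCES

[Agarwal and Niyogi, 2009] Agarwal, S. and Niyogi, P. (2009). Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research*, 10:441–474.

[Airola et al., 2011] Airola, A., Pahikkala, T., Waegeman, W., De Baets, B., and Salakoski, T. (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, 55(4):1828–1844.

[An et al., 2007] An, S., Liu, W., and Venkatesh, S. (2007). Fast cross-validation algorithms for least squares support vector machine and kernel ridge regression. *Pattern Recognition*, 40(8):2154–2162.

[Barber et al., 2021] Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49(1):486–507.

[Bousquet and Elisseeff, 2002] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

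[Cortes et al., 2007] Cortes, C., Mohri, M., and Rastogi, A. (2007). An alternative ranking problem for search engines. In *Proceedings of the 6th Workshop on Experimental Algorithms*. Springer.

[Davidson and Szarek, 2001] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

[Devroye and Wagner, 1979] Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25(5):601–604.

[Erdős, 1945] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

[Fraser, 1951] Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22:372–381.

[Kääriäinen, 2005] Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. In *Proceedings of the 18th Annual Conference on Learning Theory*.

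[Kendall and Babington Smith, 1940] Kendall, M. G. and Babington Smith, B. (1940). On the method of paired comparisons. *Biometrika*, 31:324–345.

[Kumar et al., 2013] Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. In *Proceedings of the 30th International Conference on Machine Learning*.

[Lehmann, 1951] Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 22:165–179.

[Montoya Perez et al., 2019] Montoya Perez, I., Airola, A., Boström, P. J., Jambor, I., and Pahikkala, T. (2019). Tournament leave-pair-out cross-validation for receiver operating characteristic analysis. *Statistical Methods in Medical Research*, 28:2975–2991.

[Nachum et al., 2025] Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

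[O'Connell and Speiser, 2026] O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

[Pahikkala et al., 2008] Pahikkala, T., Airola, A., Boberg, J., and Salakoski, T. (2008). Exact and efficient leave-pair-out cross-validation for ranking RLS. In *Proceedings of AKRR'08*.

[Pahikkala et al., 2021] Pahikkala, T., Movahedi, P., Montoya Perez, I., Miikonen, H., Foldes, S., Airola, A., and Major, L. (2021). A link between coding theory and cross-validation with applications. arXiv:2103.11856.

[Rogers and Wagner, 1978] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6(3):506–514.

[Vovk, 2015] Vovk, V. (2015). Cross-conformal predictors. *Annals of Mathematics and Artificial Intelligence*, 74:9–28.

## Appendix

We first prove three lemmas. Let $\phi$ be a bounded measurable function of a data point, and put $\phi_a=\phi(z_a)$ and $\mu=\mathbb E\phi$. For a sample $S$ of size $n$ and a new index $k$, define

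$$A_\phi=\frac1n\sum_{i\le n}\phi_it_{ik},\qquad B_\phi=\int\phi(z)\mathbf 1[z\succ_Sz_k]\,dP(z),\qquad D_\phi=A_\phi-B_\phi.$$

We write $D_\phi(S;z_k)$ when the arguments matter. Further, let

$$h_n(p,q)=\mathbb E\Big[\phi_k\prod_{a\in I}\phi_at_{ak}\Big],$$

where $I$ consists of $p$ training indices and $q$ new indices other than $k$. Integrating out those $q$ points gives

$$h_n(p,q)=\mathbb E\Big[\phi_kB_\phi^q\prod_{i\le p}\phi_it_{ik}\Big].\tag{3}$$

Let $\tau^\phi_p(n)$ be the expectation of $\phi_a\phi_b\phi_c\mathbf 1[\{a,b,c\}\text{ is circular}]$ for a triple with $p$ training indices. A member of a set is *last* if all other members beat it. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

The lemmas also apply when all the orders $\succ_T$ are reversed. This does not change which triples are circular.

**Lemma 1.** *Let $J$ be a nonempty set of $p$ training indices and $q$ new indices. Then*

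$$\mathbb E\Big[\mathbf 1[J\text{ has a last member}]\prod_{a\in J}\phi_a\Big]=p\,h_{n-1}(p-1,q)+q\,h_n(p,q-1),$$

*where a term with coefficient zero is omitted.*

**Proof.** At most one member is last, so we may sum over the candidates $k\in J$. A new candidate contributes $h_n(p,q-1)$.

For a training candidate $k$, the comparison $t_{ak}$ uses the training set $(S\setminus k)\setminus a$. It is therefore also the comparison of $z_a$ with the new point $z_k$ in the extended tournament of $S\setminus k$. By the symmetry of the learner and of the data, this candidate contributes $h_{n-1}(p-1,q)$. □

**Lemma 2.** *For $n\ge2$,*

$$\mathbb E[\phi_kD_\phi^2]=\tau_1^\phi(n)-\frac{n-1}{3n}\tau_3^\phi(n+1)+\frac1n\Big(\mathbb E[\phi_1^2\phi_kt_{1k}]-\frac{\mu^3}3\Big),\tag{4}$$

$$\tau_2(n)=\tau_1(n-1)+\frac13\tau_3(n+1).\tag{5}$$

**Proof.** A triple has a last member exactly when it is not circular. For triples, the left side of Lemma 1 is thus $\mu^3-\tau_p^\phi(n)$. We take $p=0$ and $p=1$ at sample size $n$, and $p=3$ at sample size $n+1$. This gives

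$$h_n(0,2)=\frac{\mu^3}3,\qquad h_n(1,1)=\frac{\mu^3}3-\frac{\tau_1^\phi(n)}2,\qquad h_n(2,0)=\frac{\mu^3-\tau_3^\phi(n+1)}3,\tag{6}$$

valid for $n\ge0$, $n\ge1$ and $n\ge2$, respectively. Expanding the square and using (3),

$$\mathbb E[\phi_kD_\phi^2]=\frac1n\mathbb E[\phi_1^2\phi_kt_{1k}]+\frac{n-1}nh_n(2,0)-2h_n(1,1)+h_n(0,2).$$

Substituting (6) proves (4). For $\phi=1$, the remaining case $p=2$ of Lemma 1 reads $1-\tau_2(n)=2h_{n-1}(1,1)+h_n(2,0)$. Substituting (6) proves (5). □

Put $\varepsilon_n=\tau_1(n)+1/(2n)$. By (5), $\tau_1(m-1)\le\tau_2(m)$, and hence

$$\varepsilon_{m-1}+\varepsilon_m\le\kappa.\tag{7}$$

**Lemma 3.** *If $n\ge2$ and $|\psi|\le1$, then $\mathbb ED_\psi^2\le9\varepsilon_n$.*

**Proof.** Let $c=\sqrt3$. We apply (4) to the positive functions $c+\psi$ and $c-\psi$, discard the negative terms on the right, and add. The map $\phi\mapsto D_\phi$ is linear. Writing $D_1$ for its value at the constant function 1, the sum on the left is the expectation of

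$$(c+\psi_k)(cD_1+D_\psi)^2+(c-\psi_k)(cD_1-D_\psi)^2=2c\big(3D_1^2+2\psi_kD_1D_\psi+D_\psi^2\big)\ge\frac{4c}3D_\psi^2.$$

For any $r_1,r_2,r_3\in[-1,1]$,

$$\prod_j(c+r_j)+\prod_j(c-r_j)=2c\,(3+r_1r_2+r_1r_3+r_2r_3)\le12c.$$

Also $\mathbb Et_{1k}=1/2$, since $z_1$ and $z_k$ are exchangeable given $S\setminus1$. The sum on the right is therefore at most $12c\,\varepsilon_n$. □

**Proof of Theorem 1.** We start with losses that are products. For $|\phi|,|\psi|\le1$, define

$$\begin{aligned}
\widehat L&=\frac1{m(m-1)}\sum_{i\ne k\le m}\phi_i\psi_kt_{ik},\\
L'&=\frac1m\sum_{k\le m}\psi_k\int\phi(z)\mathbf 1[z\succ_{S\setminus k}z_k]\,dP(z),\\
L&=\iint\phi(z)\psi(z')\mathbf 1[z\succ_Sz']\,dP(z)\,dP(z').
\end{aligned}$$

If $\overline D$ denotes $D$ for the reversed orders, then

$$\widehat L-L'=\frac1m\sum_{k\le m}\psi_kD_\phi(S\setminus k;z_k),\qquad L'-L=\int\phi(z)\overline D_\psi(S;z)\,dP(z).\tag{8}$$

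Jensen's inequality, Lemma 3 and (7) give

$$\|\widehat L-L\|_2\le3\sqrt{\varepsilon_{m-1}}+3\sqrt{\varepsilon_m}\le\sqrt{18\kappa}.\tag{9}$$

Suppose that there are at most $q$ output values. Encode them in increasing order by binary words of length $b=\lceil\log_2q\rceil$. Then

$$\mathbf 1[y<y']=\sum_{l=0}^{b-1}\ \sum_{w\in\{0,1\}^l}\mathbf 1[y\text{ begins with }w0]\,\mathbf 1[y'\text{ begins with }w1].$$

Fix $l$ and take independent uniform signs $\sigma_w$. The inner sum is the expectation over the signs of $\phi(z)\psi(z')$, where

$$\phi(z)=\sum_w\sigma_w\mathbf 1[y\text{ begins with }w0],\qquad\psi(z')=\sum_w\sigma_w\mathbf 1[y'\text{ begins with }w1].$$

Both functions are bounded by one. By (9) and the triangle inequality, $\|\widehat R-R\|_2\le2b\sqrt{18\kappa}$. This is the first claim of (a).

For real outputs with distribution function $H$, put $g(y)=\lceil mH(y)\rceil$, which almost surely lies in $\{1,\dots,m\}$. We have

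$$\mathbf 1[y<y']=\mathbf 1[g(y)<g(y')]+\mathbf 1[y<y',\ g(y)=g(y')].$$

Since $\Pr(H(y')\le s)\le s$, the last event has probability at most $g(y)/m-H(y)\le1/m$ given $y$. Its contributions to $\widehat R$ and to $R$ lie in $[0,1]$ and have means at most $2/m$. Their difference therefore has second moment at most $4/m$. With $b=\lceil\log_2m\rceil\ge2$, we obtain

$$\|\widehat R-R\|_2\le(\sqrt{72}\,b+2)\sqrt\kappa\le10b\sqrt\kappa.$$

For the AUC, note that

$$Q\,|\widehat{\mathrm{AUC}}-\mathrm{AUC}|\le|\widehat R-R|+|\widehat Q-Q|.$$

Each training pair intersects $2m-3$ pairs, itself included, so $\operatorname{Var}\widehat Q\le(2m-3)/\big(4\binom m2\big)\le\kappa$. The claim follows because $(\sqrt{72}+1)^2/4<23$.

For the ROC curve, let $\phi=\mathbf 1[y=v]$ and condition on $S$. The variable $u(z)$ is uniform, and $F_v(u(z))$ is the value of $B_\phi$ at the new point $z$. For $k\le m$, let

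$$V_k=\{z:z_k\succ_{S\setminus k}z\},\qquad W_k=\{z:u(z)\ge u_k\}.$$

The value of $A_\phi$ at $z$ is $m^{-1}\sum_k\phi_k\mathbf 1[z\in V_k]$. Replacing $V_k$ first by $W_k$ and then by $\{z:u(z)\ge\widehat u_k\}$ turns this into $\widehat F_v(u(z))$. Hence

$$\int_0^1|\widehat F_v-F_v|\,ds\le\int|D_\phi(S;z)|\,dP(z)+\frac1m\sum_{k\le m}\big(P(V_k\triangle W_k)+|\widehat u_k-u_k|\big).\tag{10}$$

Both $V_k$ and $W_k$ have measure $1-u_k$, so $V_k\setminus W_k$ and $W_k\setminus V_k$ have the same measure $a_k$. For almost all $z$ in the former set and $z'$ in the latter,

$$z'\succ_{S\setminus k}z_k\succ_{S\setminus k}z\succ_Sz'.$$

This is one of the two equally likely orientations of a circular triad. Thus $\mathbb Ea_k^2\le\tau_1(m)/2$. Moreover, (4) with the constant function 1 gives $\Delta_{m-1}\le\varepsilon_{m-1}$. By Lemma 3, (7) and the Cauchy–Schwarz inequality, the right side of (10) has $L^2$ norm at most

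$$(3+\sqrt2)\sqrt{\varepsilon_m}+\sqrt{\varepsilon_{m-1}}\le\sqrt{21\kappa}.\qquad\square$$

**Proof of Theorem 2.** Equation (1) is (4) with $\phi=1$. Since $\Delta_n\ge0$ and $\tau_3(n+1)\le1$, it implies

$$\frac13\tau_3(n+1)\le\tau_1(n)+\frac1{2n}.$$

Together with (5), this proves (2). Equation (1) also gives $\Delta_n\le\varepsilon_n$, so $\Delta\le\kappa$ by (7).

For the converse, write $u=u(z)$ and $\widehat u=\widehat u(z)$ at sample size $n$. Both have mean $1/2$, and $\operatorname{Var}u=1/12$. By (3) and (6),

$$\frac{\tau_1(n)}2=\mathbb E[u(u-\widehat u)]=\mathbb E\big[(u-\tfrac12)(u-\widehat u)\big]\le\sqrt{\Delta_n/12}.$$

Substituting this into (2),

$$\tau\le\frac{2\sqrt{\Delta_m}+\sqrt{\Delta_{m-1}}}{\sqrt3}+\frac1{2m}\le2\sqrt\Delta+\frac1{2m}.\qquad\square$$

**Proof of Theorem 3.** A tournament without circular triads is transitive, so every nonempty finite set has a last member. The left side of Lemma 1 is then $\mu^{p+q}$. Induction on $p$ gives

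$$h_n(p,q)=\frac{\mu^{p+q+1}}{p+q+1}\qquad(0\le p\le n\le m,\ q\ge0).$$

Let $\phi\ge0$, so that $B_\phi\in[0,\mu]$. Expanding the product below and using (3), we obtain

$$\mathbb E\Big[\phi_k\,g(B_\phi)\prod_{i\le n}(1+s\phi_it_{ik})\Big]=\int_0^\mu g(b)(1+sb)^n\,db\tag{11}$$

for every real $s$ and every monomial $g$. By polynomial approximation, (11) holds for every continuous $g$ on $[0,\mu]$. For $\phi=1$ and $n=m$, it says that

$$\mathbb E\big[(1+s)^{m\widehat u(z)}\mid u(z)\big]=(1+su(z))^m,$$

which is the binomial law.

Now let $1\le\phi\le2$ and $|s|\le1/4$, and take $g(b)=(1+sb)^{-n}$. The right side of (11) is $\mu\le2$. Since $r-r^2\le\log(1+r)\le r$ for $|r|\le1/2$, we get

$$\mathbb Ee^{snD_\phi}\le2e^{4ns^2}.$$

For $0\le\psi\le1$, write $D_\psi=D_{1+\psi}-D_1$. The Cauchy–Schwarz inequality, applied for both signs of $s$, yields

$$\mathbb Ee^{sn|D_\psi|/2}\le4e^{4ns^2}\qquad(0\le s\le1/4).$$

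For binary outputs, $\widehat R-R=2(\widehat L-L)$ with $\phi(z)=1-y$ and $\psi(z)=y$. By (8) and Jensen's inequality, the last bound also holds for $|\widehat L-L'|$ with $n=m-1$, and for $|L'-L|$ with $n=m$.

We may assume $t\le1$. Markov's inequality with $s=t/64$ shows that each of these two variables exceeds $t/4$ with probability at most $4e^{-(m-1)t^2/1024}$. □

**Proof of Theorem 4.** Let $X$ denote all training inputs together with their tags. Put

$$g_{ik}=\mathbf 1[y_i<y_k]-\Pr(y_i<y_k\mid X,y_k),\qquad g'_{ik}=\Pr(y_i<y_k\mid X,y_k)-p_{ik}.$$

Both lie in $[-1,1]$. With $Z_k=\sum_{i\ne k}t_{ik}g_{ik}$ and $Z'_i=\sum_{k\ne i}t_{ik}g'_{ik}$,

$$\widehat R-R^\circ=\frac2{m(m-1)}\Big(\sum_kZ_k+\sum_iZ_i'\Big).$$

For distinct $i,j,k$, checking the two values of $t_{ij}$ shows that

$$t_{ik}t_{jk}=t_{ij}t_{jk}+t_{ji}t_{ik}-\mathbf 1[\{i,j,k\}\text{ is circular}].$$

Multiply this by $g_{ik}g_{jk}$ and take expectations. The factor $t_{ij}t_{jk}g_{ik}$ does not involve $y_j$, whereas $g_{jk}$ has mean zero given $X$ and all outputs other than $y_j$. The first term on the right therefore vanishes, and so does the second by symmetry. Consequently,

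$$\mathbb EZ_k^2\le\frac{m-1}2+(m-1)(m-2)\tau_3(m).$$

Given $X$, the variable $g'_{ik}$ is a centered function of $y_k$. The same argument in the reversed tournament thus gives the same bound for $\mathbb E(Z_i')^2$. The triangle inequality yields

$$\|\widehat R-R^\circ\|_2\le4\sqrt{\tau_3(m)+\frac1{2(m-1)}}.$$

If the output is independent of the input, every $p_{ik}$ equals $\Pr(y<y')$, and so do $R^\circ$ and $R$. □

**Proof of Theorem 5.** On $n$ examples, the RankRLS loss is $n$ times the centered sum of squared residuals. Hence RankRLS is kernel ridge regression with an unpenalized intercept and ridge parameter $\lambda/n$.

We recall the standard hold-out formula for this method (see e.g. [An et al., 2007]). Let $K$ be the kernel matrix, let $Y$ be the output vector, and let the columns of $U$ be an orthonormal basis of the vectors with coordinate sum zero. Put $\gamma=\lambda/(n-1)$ and

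$$G=U(U^{\mathrm T}KU+\gamma I)^{-1}U^{\mathrm T},\qquad\alpha=GY.$$

Then $\alpha$ is the coefficient vector for ridge parameter $\gamma$. It is characterized by having sum zero and making $Y-(K+\gamma I)\alpha$ constant. The vector

$$\alpha^{(i)}=\alpha-\frac{\alpha_i}{G_{ii}}Ge_i\tag{12}$$

has $i$th coordinate zero and satisfies the same conditions on the other coordinates. It is therefore the coefficient vector of $f_{S\setminus i}$.

*(a)* Take $n=m$. By (12), the values of all leave-one-out models at all $m+\ell$ inputs cost $O(m^3)$ operations. The comparisons between training points cost $O(m^3)$, including preprocessing, by Theorem 2 of [Pahikkala et al., 2008]. The remaining comparisons use $f_S$.

Let $d_a$ and $d'_a$ be the numbers of training points and of unlabeled points that beat $a$. Counting noncircular triples by their last member, the numbers of them with one and with two training points are, respectively,

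$$\sum_{a\le m}\binom{d'_a}2+\sum_{a>m}d_ad'_a\qquad\text{and}\qquad\sum_{a\le m}d_ad'_a+\sum_{a>m}\binom{d_a}2.$$

Dividing by $m\binom\ell2$ and $\binom m2\ell$ gives unbiased estimates of $1-\tau_1(m)$ and $1-\tau_2(m)$.

*(b)* Let $n\in\{m-1,m\}$, and let $X$ now denote the $n\times d$ input matrix, so that $K=XX^{\mathrm T}$. With probability at least $1-2e^{-s^2/2}$, all singular values of $X$ lie within $\sqrt n+s$ of $\sqrt d$ [Davidson and Szarek, 2001]. Taking $s=\sqrt n/5$, the condition number of $K$ is at most $\rho=160$, except with probability $2e^{-n/50}$. Fix a sample for which this bound holds.

The nonzero eigenvalues of $G$ lie in an interval $[g,\rho g]$. Hence $G_{ii}\ge g(1-1/n)\ge g/2$, and

$$\|Ge_i\|^2\le\rho g\,G_{ii}\le2\rho\,G_{ii}^2.$$

Let $w$ and $w_i$ be the weight vectors of $f_S$ and $f_{S\setminus i}$, and let $\widetilde w=X^{\mathrm T}\alpha$. By (12),

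$$\sum_i\|w_i-\widetilde w\|^2\le2\rho\|K\|\,\|\alpha\|^2\le2\rho^2\|\widetilde w\|^2.$$

The vectors $w$ and $\widetilde w$ are ridge solutions for the same data, with parameters $\lambda/n$ and $\lambda/(n-1)$. In an eigenbasis of the centered scatter matrix, each coordinate of $\widetilde w$ is that of $w$ times a number in $[1-1/n,1]$. Therefore

$$\sum_i\|w_i-w\|^2\le(4\rho^2+1)\|w\|^2.\tag{13}$$

If $w=0$, all these models coincide and no triple with one training point is circular. Otherwise put $r_i=\|w_i-w\|/\|w\|$. We claim that $i$ and two new points form a circular triad with conditional probability at most $4r_i^2$.

This is trivial if $r_i\ge1/2$. If $r_i<1/2$, the angle $\theta$ between $w_i$ and $w$ is acute and $\sin\theta\le r_i$, so $\tan^2\theta\le4r_i^2/3$. The normalized scores of the new points $j=1,2$ are $\xi_j$ under $w_i$ and $\xi_j\cos\theta+\zeta_j\sin\theta$ under $w$, where all $\xi_j,\zeta_j$ are independent standard Gaussians. If $c$ is the normalized score of $x_i$ under $w_i$, one orientation of the triad is the event

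$$\xi_1>c>\xi_2,\qquad\xi_1-\xi_2<\delta,\qquad\text{where }\delta=(\zeta_2-\zeta_1)\tan\theta.$$

Given $\delta$, this confines $(\xi_1,\xi_2)$ to a triangle of area $\max(\delta,0)^2/2$. The density of $(\xi_1,\xi_2)$ is below one, and $\mathbb E\max(\delta,0)^2=\tan^2\theta$. The two orientations together thus have probability at most $\tan^2\theta$, which proves the claim.

Averaging over $i$ and using (13),

$$\tau_1(n)\le\frac{4(4\rho^2+1)}n+2e^{-n/50}.$$

Now (2) and Theorem 1 give the result.

*(c)* Let $a,b,c,d$ count the examples $(x,y)$ equal to $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$ in a sample of size $n$. The slope of RankRLS has the sign of $N=ad-bc$, and

$$4N=\sum_iy_i\Big(nx_i-\sum_jx_j\Big)=n(a+d-b-c)-(a-d)^2+(b-c)^2.\tag{14}$$

Removing one example changes $N$ by at most $n$, so $\tau_1(n)\le\Pr(|N|\le n)$. Except with probability $4/n$, we have $|\sum_jx_j|\le n/2$, and then every coefficient of $y_i$ in (14) has absolute value at least $n/2$. A sum of independent uniform signs with such coefficients lies in a given open interval of length $n$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$ [Erdős, 1945]. Hence $\tau_1(n)=O(n^{-1/2})$, and $\kappa=O(m^{-1/2})$ by (2).

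For the lower bound, take $n=m\ge19$. The event $|a+d-b-c|\le1$ has probability $\Omega(m^{-1/2})$ and depends only on the products $x_iy_i$. Given these products, on this event $a-d$ and $b-c$ are independent sums of at most $(m+1)/2$ uniform signs. By Chebyshev's inequality, both have square at most $2m/3$ with conditional probability at least $1/25$.

In that case, (14) gives $|N|\le5m/12<(m-3)/2$. Holding out a pair $(1,1),(-1,-1)$ changes $N$ to $N-a-d+1<0$. Holding out a pair $(1,-1),(-1,1)$ changes it to $N+b+c-1>0$. All these pairs are misordered. Pairs with equal inputs and different outputs are decided by the tags. Since all four counts are $m/4+O(\sqrt m)$, the average of $\widehat R$ over the tags is

$$\frac{ad+bc+(ab+cd)/2}{\binom m2}=\frac38+o(1),$$

whereas $R=1/4$. By Jensen's inequality, $\mathbb E(\widehat R-R)^2=\Omega(m^{-1/2})$. Together with $\mathbb E(\widehat R-R)^2\le72\kappa=O(m^{-1/2})$, this proves both assertions. □
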